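# Superlinear and Linear Convergence of the Rank One Tensor Method at Roots of Rank Deficiency Two or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Frank and Schnabel proved that tensor methods converge superlinearly at nondegenerate roots where the Jacobian has rank deficiency one. They doubted that such a result is possible for larger deficiency. We study the unmodified rank one tensor method on smooth systems with larger deficiency.

For all $n>m\ge3$ we construct an open set of systems, among those with $n$ equations and deficiency $m$, on which the method converges from an open cone of starting points near the root. Its two-step Q-order there is exactly $\lambda=1.521\ldots$, the real root of $\lambda^3=\lambda+2$. For two equations with vanishing Jacobian, hyperbolic quadratic part and generic cubic part, we prove two-step Q-superlinear convergence, with R-order above one, from most small starting pairs in an open cone.

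We also prove a lower bound. If the deficiency is two and the reduced quadratic part is complex squaring, an open set of starting pairs gives linear convergence with ratio $0.452\ldots$. Linear convergence persists under small perturbations of the quadratic part.

## 1 Introduction

Consider the problem

$$\text{given } F:\mathbb R^n\to\mathbb R^n,\ \text{ find } x^* \text{ with } F(x^*)=0, \tag{1.1}$$

when $F'(x^*)$ has a null space of dimension $m\ge1$. Under standard second order conditions, Newton's method converges from suitable points linearly, with ratio $\frac12$ [5, 8].

The tensor methods of Schnabel and Frank [13] add to Newton's model a low rank quadratic term built from past function values. Feng, Frank and Schnabel [7] analyzed the case $m=1$. They proved two-step Q-order $\frac32$ for an ideal method and three-step Q-order $\frac32$ for the practical rank one method.

They also noted that tensor methods outperform Newton's method in experiments with $m=2$. Nevertheless, they did not expect that any faster than linear rate could be proved for $m\ge2$. Their reason was that the model misses components of $F''(x^*)$ that such a rate seems to require.

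The superlinear results that we know for $m\ge2$ concern other algorithms. The acceleration schemes of [6, 8, 11] deliberately alternate Newton steps with lengthened steps, and Lee, Li and Zhi [12] use second derivatives. The recent convergence theorems of Dallas and Pollock [4] and of Karapetyants, Kolmogorov and Zapata [10] assume $m=1$. Later work on tensor methods, such as [1, 3], is mainly algorithmic and computational. We know of no earlier superlinear theorem, or lower bound, for the Schnabel–Frank iteration with $m\ge2$.

This paper gives both, for the rank one method.

* For every $n>m\ge3$, there is an open set of systems on which the method has exact two-step Q-order $\lambda>\frac32$ from an open cone of starting points (Theorem 4.4).
* For $n=m=2$, superlinear convergence occurs at every hyperbolic root with generic cubic terms, from most small starting pairs in an open cone (Theorem 5.4).
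* For $m=2$ and every $n$, there is an open set of systems on which convergence is only linear from an open set of starting pairs (Theorem 5.1). The complex equation $z^2+z^3=0$ is an example, with a Newton first step taken from almost any direction (Corollary 5.2).

Thus the doubt expressed in [7] is justified as regards a general theorem. The missing second order information, however, does not rule out fast convergence. The iteration can by itself fall into a cycle in which one step aligns the model with the error and the next step exploits that alignment.

Section 2 describes the method, and Section 3 fixes notation and assumptions. Section 4 analyzes the two kinds of step and treats $m\ge3$. Section 5 treats $m=2$, and Section 6 discusses the scope of the results.

## 2 Tensor methods for nonlinear equations

Let $x$ be the current iterate, $x^-$ the previous one, and $J=F'(x)$. Write $s=x^--x=\rho p$ with $\rho>0$, and put $\pi(\xi)=p^T\xi/p^Tp$. The practical model of [7] is

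$$M(d)=F(x)+Jd+a\,\pi(d)^2,\qquad a=\frac{F(x^-)-F(x)-Js}{\rho^2}. \tag{2.1}$$

It does not depend on the scaling of $p$.

**Algorithm 2.0.** Given $x^0$ and $x^1$, repeat $x^+=x+d$. If $M$ has real roots, $d$ is the root with the smaller $|\pi(d)|$. Otherwise $d$ minimizes $\|M(d)\|$.

A *Newton start* means that $x^1$ is the Newton iterate from $x^0$. The safeguards of [7] are discussed in Section 6.

The following reduction to one variable is the rank one case of the techniques of [3, 13].

**Lemma 2.1.** *Let $J$ be nonsingular, $d_N=-J^{-1}F(x)$ and $w=J^{-1}a$. Let $q$ be the multiple of $(J^TJ)^{-1}p$ with $\pi(q)=1$, and put*

$$\psi(\beta)=\pi(w)\beta^2+\beta-\pi(d_N),\qquad \Delta=1+4\pi(w)\pi(d_N).$$

*Then the step is*

$$d=d_N-\beta^2w+\psi(\beta)q,\qquad \beta=\begin{cases}2\pi(d_N)/(1+\sqrt\Delta),&\Delta\ge0,\\ -1/(2\pi(w)),&\Delta<0.\end{cases} \tag{2.2}$$

*Proof.* On the hyperplane $\pi(d)=\beta$ we have $J^{-1}M(d)=d-d_N+\beta^2w$. Hence $M(d)$ ranges over the hyperplane $\pi(J^{-1}M)=\psi(\beta)$, whose shortest vector is $\psi(\beta)Jq$. It remains to minimize $|\psi(\beta)|$. □

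## 3 Notation and assumptions

Throughout, $F$ is $C^\infty$, $x^*=0$, and norms are Euclidean. Write

$$F(x)=J_*x+B(x,x)+C(x)+O(\|x\|^4),$$

with $B$ symmetric bilinear and $C$ homogeneous cubic. Let $N=\ker J_*$ and $X=N^\perp$. Subscripts $N$ and $X$ denote orthogonal components, except in the Newton step $d_N$.

The method is invariant under orthogonal changes of variables. We therefore take $X$ to be spanned by coordinate vectors $f_1,\dots,f_{n-m}$. Inequalities in $X$ are componentwise. The notation $f=\Theta(g)$ means that $f/g$ lies between two positive constants.

A *frame* is an orthonormal pair $(u,v)$ in $N$. Define $H_u\xi=J_*\xi+2B(u,\xi_N)$. Wherever the expressions make sense, put

$$\nu_u=H_u^{-T}u,\qquad q_u=\frac{H_u^{-1}\nu_u}{\|\nu_u\|^2},\qquad \Gamma_uE=-\big(H_u^{-1}E-(\nu_u^TE)\,q_u\big)_X,$$

$$h(u,v)=-(I-vv^T)\big(H_v^{-1}B(u,u)\big)_N,\qquad \Psi(u,v)=\Big(v,\frac{h(u,v)}{\|h(u,v)\|}\Big).$$

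Note that $u^Tq_u=1$. Our estimates are uniform on compact sets of frames where these objects are defined.

The following assumption is used only in Sections 4.3 and 4.4.

**Assumption 3.0.** *We have $n>m$, and there is a nonempty compact set $\mathcal T$ of frames such that, for every $(u,v)\in\mathcal T$:*

1. *$H_u$ and $H_v$ are nonsingular, $h(u,v)\ne0$, and $\Psi(u,v)$ is interior to $\mathcal T$;*
2. *$\nu_u^TE>0$ and $\Gamma_uE>0$ whenever $E$ is one of $B(v,v)$, $C(u)$, $B(u,f_1),\dots,B(u,f_{n-m})$.*

Among maps with $J_*$ of fixed rank, this is an open condition on $(J_*,B,C)$.

For a point $x$, put

$$r=\|x_N\|,\qquad \mu=r+\|x_X\|/r,\qquad D\xi=r\xi_X+\xi_N .$$

The next lemma is a form of the standard expansion of the inverse Jacobian [5, 8].

**Lemma 3.1.** *Let $x_N=ru$ with $H_u$ nonsingular. Let $\mu$ and $\rho$ be small, and let $\|p\|$ and $\|p_N\|$ be $\Theta(1)$. Then $J$ is nonsingular, and*

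$$\frac{x+d_N}{r}=\frac u2+D\,O(\mu),\qquad rw=D\big(H_u^{-1}B(p,p)+O(\mu+\rho)\big),\qquad q=D(\hat q+O(\mu)),$$

*where $\hat q$ is the multiple of $(H_u^TH_u)^{-1}p_N$ with $\pi(\hat q_N)=1$.*

*Proof.* Taylor expansion gives $JD=r(H_u+O(\mu))$, so

$$rJ^{-1}=D\big(H_u^{-1}+O(\mu)\big). \tag{3.1}$$

Both $J(x+d_N)=Jx-F(x)$ and $J(ru/2)$ equal $r^2(B(u,u)+O(\mu))$. Also $a=B(p,p)+O(\mu+\rho)$ and $Dp=p_N+O(r)$. The three formulas now follow from (3.1). □

## 4 Local convergence analysis for rank deficiency three or more

### 4.1 Introduction

Suppose that the line through the last two iterates passes close to the root. If the model has no root, its minimizer is near the point of that line closest to $x^*$. This step is fast, but it leaves an error nearly perpendicular to the step.

The quadratic term then has little effect on the next step, which is nearly a Newton step and points almost at the root. This restores the original configuration, with the frame $(u,v)$ replaced by approximately $\Psi(u,v)$. Assumption 3.0 keeps the cycle going.

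### 4.2 Analysis of a tensor step

The two lemmas here hold for every $m\ge2$. Call the pair $(x^-,x)$ *aligned*, with frame $(u,v)$, if

$$x_N=ru,\quad s=\rho(u-\theta v+\eta),\quad \eta\in X,\quad \theta>0,\quad \rho\ge r/2,\quad \|x_X\|=O(\theta r^2).$$

For such a pair put $\omega=\theta^2+\|\eta\|+\rho$ and $\kappa=\theta+\omega$, and let

$$E=\theta^2B(v,v)+2B(u,\eta)+(r+\rho)C(u),$$

$$\xi=H_u^{-1}E,\qquad \varepsilon=\nu_u^TE,\qquad \bar\varepsilon=2\varepsilon+r\nu_u^TC(u).$$

A pair with $s$ nearly perpendicular to $x$ will be called a *cross pair*. For it we write $x_N=rv$, $p=s/\|s\|$ and $\delta=p^Tv$. Its frame is $(u,v)$, where $u$ is the unit vector along $p_N-\delta v$. We put

$$\iota=|\delta|+\|p_X\|+\|s\|,\qquad \gamma=\mu/\delta^2 .$$

A superscript $+$ marks the parameters of the next pair $(x,x^+)$.

**Lemma 4.1.** *Consider an aligned pair with $H_u$ nonsingular and $\kappa$ small. Then $\Delta=-2\varepsilon+O(\omega\kappa)$, and*

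$$x^+/r=\theta v+(\theta^2+\bar\varepsilon)u-D\big(\xi-\varepsilon q_u+O(\omega\kappa)\big)\qquad\text{if }\Delta<0, \tag{4.1}$$

$$x^+/r=\big(\sqrt\Delta+O(\omega)\big)u+\theta v-D\xi+O(\kappa\sqrt\omega)\qquad\text{if }\Delta\ge0. \tag{4.2}$$

*Suppose also that $\varepsilon$ and $\bar\varepsilon$ are $\Theta(\omega)$ and that $\omega/\theta$ is small. Then $(x,x^+)$ is a cross pair with frame $(u,v)+O(\omega/\theta)$, and*

$$\begin{gathered}r^+=\Theta(r\theta),\qquad \delta^+=\Theta(\omega/\theta),\qquad \iota^+=O(\delta^+),\qquad \gamma^+=O(\theta),\\ x_X^+=r^2\big(\Gamma_uE+O(\omega\kappa)\big).\end{gathered} \tag{4.3}$$

*Proof.* Take $p=u-\theta v+\eta$. Taylor expansion gives

$$\begin{aligned}a&=B(u,u)-2\theta B(u,v)+\theta^2B(v,v)+2B(u,\eta)+(3r+\rho)C(u)+O(\omega\kappa),\\ J(u/2)/r&=B(u,u)+\tfrac32rC(u)+O(r\kappa),\\ J(\theta v)/r&=2\theta B(u,v)+O(r\kappa),\\ (Jx-F(x))/r^2&=B(u,u)+2rC(u)+O(r\kappa).\end{aligned}$$

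Put $\xi'=\frac12rH_u^{-1}C(u)$. By (3.1),

$$rw=\tfrac12u-\theta v+D\big(\xi+\xi'+O(\omega\kappa)\big),\qquad (x+d_N)/r=\tfrac12u+D\big(\xi'+O(\omega\kappa)\big). \tag{4.4}$$

We have $p^Tp=1+\theta^2+O(\omega\kappa)$ and $p^Tx=r(1+O(\omega\kappa))$. Therefore

$$2r\pi(w)=1+\theta^2+\bar\varepsilon+O(\omega\kappa),\qquad -2\pi(d_N)/r=1-\theta^2-2u^T\xi'+O(\omega\kappa).$$

The product of the left sides is $1-\Delta$, and $\bar\varepsilon-2u^T\xi'=2\varepsilon$. This gives the formula for $\Delta$.

If $\Delta<0$, then

$$\beta^2/r^2=1-2(\theta^2+\bar\varepsilon)+O(\omega\kappa),\qquad \psi(\beta)=-\frac{\Delta}{4\pi(w)}=r\big(\varepsilon+O(\omega\kappa)\big).$$

If $\Delta\ge0$, then $\beta^2/r^2=1-2\sqrt\Delta+O(\omega)$ and $\psi(\beta)=0$. Substituting these values and (4.4) in (2.2) proves (4.1) and (4.2).

Under the additional hypotheses, $\Delta<0$. Then (4.1) gives $x_N^+=r(\theta v+O(\omega))$ and the formula for $x_X^+$. Since $u^T(\xi-\varepsilon q_u)=0$, it also gives

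$$(x-x^+)^Tx_N^+=r\,u^Tx^+-\|x_N^+\|^2=r^2\big(\bar\varepsilon+O(\omega\kappa)\big).$$

Dividing by $\|x-x^+\|\,r^+=\Theta(r^2\theta)$ yields $\delta^+$. The estimates for the frame and for $\iota^+$ follow because $r$ and $\theta$ are $O(\omega/\theta)$. Finally $\mu^+=O(r\omega/\theta)$, so $\gamma^+=O(r\theta/\omega)=O(\theta)$. □

**Lemma 4.2.** *Consider a cross pair with $H_v$ nonsingular, $h=h(u,v)\ne0$, and $\iota$ and $\gamma$ small. Then $(x,x^+)$ is aligned. Both $r^+$ and $\rho^+$ equal $\frac r2(1+O(\delta^2))$, and*

$$u^+=v+O(\delta^2),\qquad \theta^+v^+=\delta^2\big(h+O(\iota+\gamma)\big),\qquad \eta^+=x_X/\rho^++O(r\delta^2).$$

*Proof.* Lemma 3.1 gives $\pi(d_N)=-r(\delta/2+O(\mu))$ and $\pi(w)=O(1/r)$. Since $\mu\le\delta^2$, we get $\Delta=1+O(|\delta|)$ and $\beta=-\frac12r\delta(1+O(|\delta|))$. Hence

$$x^+/r=\tfrac12v-\tfrac14\delta^2D\big(H_v^{-1}B(u,u)+O(\iota+\gamma)\big).$$

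This gives the value of $r^+$, the bound $x_X^+=O(r^2\delta^2)$, and

$$u^+=v+\tfrac12\delta^2\big(h+O(\iota+\gamma)\big).$$

The vector $(x-x^+)_N=rv-r^+u^+$ has component $\frac r2(1+O(\delta^2))$ along $u^+$. Its part orthogonal to $u^+$ is $-\frac r2\delta^2(h+O(\iota+\gamma))$. The remaining claims follow. □

### 4.3 Local convergence of Algorithm 2.0

Let $\lambda=1.521\ldots$ be the real root of $\lambda^3=\lambda+2$.

**Theorem 4.3.** *Let Assumption 3.0 hold. Start Algorithm 2.0 from a cross pair with frame in $\mathcal T$, with $\iota$ sufficiently small, and with $\mu\le|\delta|^5$. Then the iterates are well defined and converge to $0$, and*

$$\lim_{k\to\infty}\frac{\log\|x^{k+2}\|}{\log\|x^k\|}=\lambda. \tag{4.5}$$

*Proof.* Index every second pair by $j=0,1,\dots$, and put $\epsilon_j=\max(\iota_j,\gamma_j^{2/3})$. We show by induction that pair $j$ is a cross pair with frame in $\mathcal T$, that $\epsilon_j$ decreases to zero, and that $x_X>0$ at pair $j$ when $j\ge1$.

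By Lemma 4.2, the pair after pair $j$ is aligned, with

$$\theta=\Theta(\delta_j^2),\qquad \omega=\Theta(\delta_j^4+\mu_j).$$

Its frame is within $O(\epsilon_j)$ of $\Psi(\mathcal T)$, and hence lies in $\mathcal T$.

Its vector $\eta$ is nonnegative up to an error $O(\omega|\delta_j|)$. For $j\ge1$ this follows from $x_X>0$, and for $j=0$ from $\mu\le|\delta|^5$. So, up to such an error, $E$ is a nonnegative combination of the vectors in Assumption 3.0(2), with total weight $\Theta(\omega)$. Consequently $\varepsilon$, $\bar\varepsilon$ and all components of $\Gamma_uE$ are $\Theta(\omega)$.

Since $\omega/\theta=\Theta(\delta_j^2+\gamma_j)$ is small, (4.3) applies. The new frame is again within $O(\epsilon_j)$ of $\Psi(\mathcal T)$, the new $x_X$ is positive, and

$$r_{j+1}=\Theta(r_j\delta_j^2),\qquad \delta_{j+1}=\Theta(\delta_j^2+\mu_j/\delta_j^2),\qquad \mu_{j+1}=\Theta(r_j\delta_{j+1}). \tag{4.6}$$

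Also $\iota_{j+1}=O(\delta_j^2+\gamma_j)$ and $\gamma_{j+1}=O(\delta_j^2)$. Thus $\epsilon_{j+1}=O(\epsilon_j^{4/3})$, which closes the induction.

To find the order, put $L_j=-\log r_j$ and $P_j=-\log|\delta_j|$. For $j\ge1$, (4.6) reads

$$L_{j+1}=L_j+2P_j+O(1),\qquad P_{j+1}=\min(2P_j,\ L_{j-1}-P_j)+O(1). \tag{4.7}$$

In particular $P_j\le L_{j-2}-P_{j-1}+O(1)$. Hence, for some constant $c_0>0$ and all large $j$,

$$P_{j+1}\ge\min(2P_j,\ P_{j-1}+2P_{j-2})-c_0 .$$

The numbers $P_j-c_0$ are eventually positive and satisfy the same inequality without the constant. Since $\lambda<2$ and $\lambda^3=\lambda+2$, induction gives $P_j\ge c_1\lambda^j$ for some $c_1>0$.

Now let $V_j=(L_{j-1},P_j,P_{j-1})^T$. By (4.7), there are $Z_j\ge0$ with

$$V_{j+1}=AV_j-(0,Z_j,0)^T+O(1),\qquad A=\begin{pmatrix}1&0&2\\1&-1&0\\0&1&0\end{pmatrix}.$$

The eigenvalues of $A$ are $\lambda$ and a complex pair of modulus $\sqrt{2/\lambda}<\lambda$. The left eigenvector $y=(1,\lambda-1,2/\lambda)^T$ for $\lambda$ is positive.

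Therefore $\lambda^{-j}y^TV_j$ is nonincreasing up to summable errors, and it is bounded away from zero. So it has a positive limit, and $\lambda^{-j}Z_j\to0$. The components of $\lambda^{-j}V_j$ along the other two eigenvectors then tend to zero.

It follows that $\lambda^{-j}V_j$ tends to a positive multiple of the right eigenvector $(\lambda^2+\lambda,\lambda,1)^T$. Thus $\lambda^{-j}L_j$ has a positive limit. The current iterate of pair $j$ and its successor both have norm $\Theta(r_j)$, which proves (4.5). □

### 4.4 Systems that satisfy the assumption

**Theorem 4.4.** *For all $n>m\ge3$ there is a cubic polynomial map $F_0$, with $F_0(0)=0$ and $\operatorname{rank}F_0'(0)=n-m$, that has the following property. Let $F$ be smooth, with $F(0)=0$ and $\operatorname{rank}F'(0)=n-m$, and let its first three derivatives at $0$ be sufficiently close to those of $F_0$. Then there is a nonempty open cone in $\mathbb R^n$ such that Algorithm 2.0, with a Newton start from any sufficiently small $x^0$ in the cone, converges to $0$ and satisfies (4.5).*

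*Proof.* **Step 1: a bilinear map.** Let $e_1,\dots,e_m$ be the coordinate vectors of $N$. Put $\ell=\min(m,4)$, and read the indices of $e_1,\dots,e_\ell$ modulo $\ell$. Define a symmetric bilinear map $Q$ on $N$ by

$$Q(e_i,e_i)=e_i,\qquad Q(e_i,e_{i+1})=be_i-\alpha e_{i-1}\qquad(1\le i\le\ell).$$

For $\ell=3$, take $\alpha=1$ and $b=-\frac13$. For $\ell=4$, take $\alpha>0$ small and $b=-\frac23\alpha$, and set

$$Q(e_i,e_{i+2})=-\tfrac23(e_{i-1}+e_{i+1}),\qquad Q(e_i,\varphi)=\varphi\quad\text{for }\varphi\perp e_1,\dots,e_4.$$

The remaining products are arbitrary. Write $Q_u=Q(u,\cdot)$.

These formulas show that $Q_{e_i}$ is onto, and that

$$e_i^TQ_{e_i}^{-1}e_i=1,\qquad e_i^TQ_{e_i}^{-1}e_{i+1}=\begin{cases}b^2/\alpha^2=1/9,&\ell=3,\\ -b/\alpha=2/3,&\ell=4.\end{cases} \tag{4.8}$$

**Step 2: the system.** Write $x=(y,z)\in X\times N$ and $Y=\sum_ly_l$, and let $\mathbf 1$ be the vector of ones. For a nonsingular matrix $S$ to be chosen later, define $F_0=(F^1,F^2)$ by

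$$F^1=y-\Big(\|z\|^2+\sum_{i\le\ell}(Yz_i+z_i^3)\Big)\mathbf 1,\qquad F^2=S\Big(Q(z,z)+Yz+\sum_{i\le\ell}z_i^3e_i\Big).$$

For $u\in N$,

$$H_u=\begin{pmatrix}I&-2\,\mathbf 1u^T\\0&2SQ_u\end{pmatrix}.$$

The first block of $\nu_u$ is zero, and $H_u^{-1}E-(\nu_u^TE)q_u$ is orthogonal to $u$. Hence, for $E=(E^1,E^2)$,

$$\nu_u^TE=\tfrac12u^TQ_u^{-1}S^{-1}E^2,\qquad \Gamma_uE=-E^1,\qquad h(u,v)=-\tfrac12(I-vv^T)Q_v^{-1}Q(u,u).$$

In particular, the conditions of Assumption 3.0 do not depend on $S$.

By (4.8), condition (2) holds at the frames $(e_i,e_{i+1})$. Also $h(e_{i-1},e_i)=e_{i+1}/(2\alpha)$, so these frames form a periodic orbit of $\Psi$.

**Step 3: the orbit is attracting.** A nearby orbit $(u_k,u_{k+1})$ satisfies

$$Q(u_k,u_{k+1})=b_kQ(u_k,u_k)-\alpha_kQ(u_{k-1},u_{k-1})$$

with scalars $b_k,\alpha_k$ near $b,\alpha$. First variations $\dot u_k$ about $u_k=e_k$ therefore satisfy

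$$Q(e_k,\dot u_{k+1})+Q(e_{k+1},\dot u_k)-2bQ(e_k,\dot u_k)+2\alpha Q(e_{k-1},\dot u_{k-1})\in\operatorname{span}(e_{k-1},e_k). \tag{4.9}$$

For $\ell=3$, orthonormality gives $\dot u_k=\zeta_ke_{k+1}-\zeta_{k-1}e_{k-1}$. The $e_{k+1}$ component of (4.9) is

$$\zeta_{k+1}-\zeta_k+\zeta_{k-1}-\tfrac23\zeta_{k-2}=0.$$

The polynomial $t^3-t^2+t-\frac23$ is strictly increasing, with its real root in $(\frac23,1)$. The product of its roots is $\frac23$, so the complex pair also lies inside the unit circle.

For $\ell=4$, write

$$\dot u_k=\zeta_ke_{k+1}+(\chi_k/\alpha)e_{k+2}-\zeta_{k-1}e_{k-1}+\varphi_k,\qquad \varphi_k\perp e_1,\dots,e_4 .$$

Then (4.9) becomes

$$\begin{aligned}\zeta_{k+1}&=\tfrac32\zeta_k-\tfrac73\chi_k+3\alpha^2\zeta_{k-2},\\ \chi_{k+1}&=\tfrac23(1-\alpha^2)\zeta_{k-1}-\tfrac43\chi_{k-1}+\tfrac43\alpha^2\zeta_{k-2},\\ \varphi_{k+1}&=-(1+\tfrac43\alpha)\varphi_k-2\alpha\varphi_{k-1}.\end{aligned}$$

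The last recurrence is asymptotically stable for $0<\alpha<\frac12$, because then $2\alpha<1$ and $1+\frac43\alpha<1+2\alpha$.

At $\alpha=0$, the nonzero characteristic roots of the first two recurrences are those of $t^3-\frac32t^2+\frac43t-\frac49$. This polynomial is strictly increasing, with its real root in $(\frac12,1)$. Its complex pair thus has squared modulus less than $\frac89$. Stability persists for small $\alpha>0$.

In both cases the periodic orbit is attracting. A suitable small compact neighborhood $\mathcal T$ of it therefore satisfies Assumption 3.0, for every $S$.

**Step 4: the first two steps.** Let $R$ be large. Choose a symmetric positive definite $W$ with $We_1=e_1+2Re_2$, and put $S=W^{-1/2}Q_{e_1}^{-1}$.

Take $x^0=\varrho\hat x$, where $\hat x=(Yf_1,e_1)$ and $Y>0$ is small, and let $\varrho\to0$. The computation behind (3.1), with $\hat x$ in place of $u$, gives $x_X^1=O(\varrho^2)$ and

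$$x^1/\varrho\to z^1=\big(H_{\hat x}^{-1}B(\hat x,\hat x)\big)_N=\frac{1+Y}{2+Y}\,e_1 .$$

For the next step take $\rho=\varrho$, so that $p\to\hat x-z^1$. The second block of $B(p,p)$ tends to $\|z^1\|^2Se_1$. Lemma 3.1 gives

$$\frac{d_N}{\varrho}\to-\frac{z^1}2,\qquad \varrho w\to\frac{z^1}2,\qquad q\to\frac{\|z^1\|}{g}(e_1+2Re_2),$$

where

$$g=\lim\pi(z^1)=\frac{1+Y}{1+Y^2(2+Y)^2}>1.$$

Thus $\Delta\to1-g^2<0$, $\beta/\varrho\to-1/g$ and $\psi(\beta)/\varrho\to\frac12(g-1/g)$. By (2.2), $x_X^2=O(\varrho^2)$ and

$$x^2/\varrho\to z^2=t\|z^1\|(e_1+Re_2),\qquad t=1-g^{-2}=2Y+O(Y^2).$$

The parameter $\delta$ of the pair $(z^1,z^2)$ has the sign of $1-t(1+R^2)$. For large $R$ it therefore changes sign at a small value of $Y$. At that value the frame is

$$(Re_1-e_2,\ e_1+Re_2)/\sqrt{1+R^2},$$

which is interior to $\mathcal T$ when $R$ is large. Fix such an $R$. This determines $F_0$.

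**Step 5: nearby systems.** For $F$ near $F_0$, a small rotation restores the subspace $N$, and Assumption 3.0 persists. The limits $z^1,z^2$ are locally uniform in $\hat x$ and depend continuously on $(\hat x,J_*,B)$. So the sign change of $\delta$ persists as well.

We can therefore choose a small ball of vectors $\hat x$ on whose closure the limiting frame is interior to $\mathcal T$, and the limiting $|\delta|$ is nonzero and as small as Theorem 4.3 requires. On this ball the pair $(x^1,x^2)$ has $\mu=O(\varrho)$ and $\iota=|\delta|+O(\varrho)$. Theorem 4.3 applies for all small $\varrho$. □

## 5 Local convergence analysis for rank deficiency two

### 5.1 Introduction

Let $m=2$, and let $P$ be the orthogonal projector onto the complement of the range of $J_*$. Suppose that the two components of the reduced quadratic part $PB|_{N\times N}$ are linearly independent. Then there is a nonzero symmetric form $K$ on $N$, unique up to scale, such that in every frame

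$$K_{uu}PB(u,u)+2K_{uv}PB(u,v)+K_{vv}PB(v,v)=0. \tag{5.1}$$

Call the root *elliptic* if $\det K>0$ and *hyperbolic* if $\det K<0$. Complex squaring is elliptic, and $(z_1^2,z_2^2)$ is hyperbolic.

For complex squaring the iterates settle on a spiral or a similar path of constant contraction. At a hyperbolic root the cycle of Section 4 occurs, but the cubic term keeps changing sign along it. Some starting pairs must then be excluded.

### 5.2 A lower bound

Let $s_*=0.524\ldots$ be the root in $(0,1)$ of $s=(1-s^2)^2$, and put

$$\varrho_*=\frac{s_*\sqrt{2-s_*^2}}{1+s_*}=0.452\ldots$$

**Theorem 5.1.** *Let $m=2$, and identify $N$ isometrically with $\mathbb C$. Suppose that $PB(z,z)=Sz^2$ for an injective real linear map $S$. Let $I\subset(0,\pi/2)$ be compact. Suppose that $x^0$ and $x^1$ are sufficiently small, and that the lines spanned by $x^1$ and $x^0-x^1$ are sufficiently close to $N$ and make an angle in $I$. Then*

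$$\|x^{k+1}\|/\|x^k\|\to\varrho_* .$$

*If the reduced quadratic part is only sufficiently close to $Sz^2$, depending on $S$ and $I$, then these ratios eventually lie in $[0.44,0.46]$.*

*Proof.* Take $\|p\|=1$. For $p\in N$ we have $(H_u^{-1}B(p,p))_N=p^2/(2u)$. By Lemma 3.1, the step is that of the function $z^2$, up to a relative error $O(\mu+\rho+\|p_X\|)$.

To compute that step, normalize to $x=1$ and $p=e^{i\vartheta}$ with $0<\vartheta<\pi/2$. Then $\pi(w)=-\pi(d_N)=\frac12\cos\vartheta$ and $\Delta=\sin^2\vartheta$. Hence

$$\beta^2=\frac{1-\sin\vartheta}{1+\sin\vartheta},\qquad x^+=\frac{1-\beta^2e^{2i\vartheta}}2,\qquad x-x^+=\frac{1+\beta^2e^{2i\vartheta}}2. \tag{5.2}$$

It follows that

$$\tan\vartheta^+=\frac{2\beta^2\sin2\vartheta}{1-\beta^4}=\cos^3\vartheta,\qquad |x^+|=\frac{\sin\vartheta\sqrt{2-\sin^2\vartheta}}{1+\sin\vartheta}<0.71. \tag{5.3}$$

So $t=\tan\vartheta$ evolves by $\Phi(t)=(1+t^2)^{-3/2}$. We have $|\Phi'|\le|\Phi'(\frac12)|<0.9$, and the fixed point has $\sin\vartheta=s_*$.

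Choose $[t_0,t_1]\supset\tan I$ with $t_1>1$ and $0<t_0<\Phi(t_1)$. Then $\Phi$ maps this interval into its interior, and $|x^+|$ is bounded below on it.

For the true iteration, Lemma 3.1 gives $x_X^+=O(r^2)$. Thus $\mu^+$ and $\rho^+$ are $O(r)$, and $\|p_X^+\|=O(\mu)$. By induction, $t$ stays in $[t_0,t_1]$, $r$ decreases geometrically, and the relative errors tend to zero. Hence $t^+=\Phi(t)+o(1)$, and $t$ tends to the fixed point. Now (5.3) gives the limit $\varrho_*$.

A small change of the quadratic part changes both formulas in (5.3) by a small amount $\epsilon$, uniformly in $u$ and in $t\in[t_0,t_1]$. The same induction applies, and all limit points of $t$ are within $10\epsilon$ of the fixed point. This proves the last claim. □

A Newton start does not avoid this behavior.

**Corollary 5.2.** *Let $F(z)=z^2+cz^3+\cdots$ be holomorphic with $c\ne0$, viewed as a map of $\mathbb R^2$. Let $\arg(cx^0)$ lie in a compact set containing no multiple of $\pi/2$. For sufficiently small $x^0$ and a Newton start, $|x^{k+1}|/|x^k|\to\varrho_*$.*

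*Proof.* Rotate domain and range so that $x^1=r>0$, and write the new cubic coefficient as $c=c_1+ic_2$. Both $c_1$ and $c_2$ are bounded away from zero.

Newton's formula gives $s/x^1=1-2cr+O(r^2)$. So the first pair is aligned, with $\theta v=2ic_2r+O(r^2)$, $\xi=cr+O(r^2)$ and $q_u=1$.

If $c_1>0$, then (4.1) gives $x^2=r^2(\frac52c_1+ic_2+O(r))$. Theorem 5.1 applies to $(x^1,x^2)$.

If $c_1<0$, then (4.2) gives $\operatorname{Re}x^2\sim r\sqrt{2|c_1|r}$ and $\operatorname{Im}x^2\sim c_2r^2$. The pair $(x^1,x^2)$ is aligned, with

$$\rho\sim r,\qquad \theta^2\sim \frac{c_2^2\,r}{2|c_1|},\qquad \Delta=\theta^2+|c_1|r+o(r).$$

By (4.2) again, $x^3=o(|x^2|)$, and the angle of the pair $(x^2,x^3)$ has tangent $\theta/\sqrt\Delta+o(1)=\Theta(1)$. Theorem 5.1 applies to this pair. □

### 5.3 Analysis of a cycle at a hyperbolic root

For the rest of this section, $n=m=2$. Call a frame *admissible* if

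$$K_{uu}K_{vv}<0,\qquad K_{uu}K_{uv}<0,\qquad \nu_u^TC(u)\ne0,\qquad \nu_v^TC(v)\ne0 .$$

The first inequality makes $H_u$ and $H_v$ nonsingular. At an admissible frame, (5.1) gives

$$\nu_u^TB(v,v)=-\frac{K_{uu}}{2K_{vv}}>0,\qquad h(u,v)=\frac{K_{uv}}{K_{uu}}\,u,\qquad \Psi(u,v)=(v,-u). \tag{5.4}$$

The frame $(v,-u)$ is again admissible.

At a hyperbolic root, the first two inequalities hold on an arc adjacent to an eigenframe of $K$. The rational function $\nu_u^TC(u)$ has finitely many zeros on the circle, unless $C$ lies in a proper linear subspace. So every hyperbolic root with generic $C$ has a nonempty open set of admissible frames.

Describe an aligned pair by the polar angle $\phi$ of $u$, together with

$$\sigma=\rho/r,\qquad T=\log(1/\theta),\qquad U=\log(\theta/r).$$

We distinguish three types.

| Type | Condition | $(\epsilon_1,\epsilon_2)$ | $A(U,T)$ | $\lvert\det A\rvert$ |
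|---|---|---|---|---|
| 1 | $T<U$ | $(\theta,\ r/\theta^2)$ | $(U,\ 2T)$ | 2 |
| 2 | $T>U$, $\nu_u^TC(u)>0$ | $(\theta/\sqrt r,\ r/\theta)$ | $(2T-U,\ 2U)$ | 4 |
| 3 | $T>U$, $\nu_u^TC(u)<0$ | $(\theta/\sqrt r,\ r/\theta)$ | $(2U+T,\ T-U)$ | 3 |

**Lemma 5.3.** *Let the frame lie in a compact set of admissible frames, let $\sigma\in[\frac12,2]$, and let $\epsilon_1,\epsilon_2$ be small. The method then performs a cycle consisting of one step from an aligned pair (two in type 3) and one step from a cross pair. It reaches an aligned pair with*

$$(U',T')=A(U,T)+b_1,\qquad (\phi',\sigma')=(\phi\pm\pi/2,\ 1)+b_2,$$

*where the sign is the orientation of the frame. The functions $b_1,b_2$ are smooth in $(\epsilon_1,\epsilon_2,\phi,\sigma)$, up to and including $\epsilon_i=0$. Moreover $b_2=0$ when $\epsilon_1=\epsilon_2=0$.*

*Proof.* In type 1 we have $\omega=\Theta(\theta^2)$, and in type 2 we have $\omega=\Theta(r)$. By (5.4) and the sign condition, $\varepsilon$ and $\bar\varepsilon$ are $\Theta(\omega)$ in both cases. So (4.3) gives a cross pair of radius $\Theta(r\theta)$, with $\delta=\Theta(\theta)$ or $\delta=\Theta(r/\theta)$ respectively.

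In type 3, $\Delta=\Theta(r)$. By (4.2), the next pair is aligned with nearly the same frame, and

$$r^+=\Theta(r^{3/2}),\qquad \rho^+=\Theta(r),\qquad \theta^+=\Theta(\theta/\sqrt r).$$

Since $\rho^+/(\theta^+)^2=O(\epsilon_2^2)$, (4.3) applies to this pair. It gives a cross pair of radius $\Theta(r\theta)$ with $\delta=\Theta(\theta/\sqrt r)$.

In every type, Lemma 4.2 then gives $r'=\Theta(r\theta)$ and $\theta'=\Theta(\delta^2)$. This proves the formulas with $b_1$ bounded and with $b_2\to0$ as $(\epsilon_1,\epsilon_2)\to0$.

It remains to prove smoothness. Since $J_*=0$, the quantities

$$F(x)/r^2,\qquad J/r,\qquad a=\int_0^1(1-t)F''(x+ts)pp\,dt$$

are smooth in $(r,x/r,\rho,p)$, including at $r=\rho=0$. So are $d_N/r$, $rw$, $q$ and $\Delta$. The initial $r$ and $\theta$ are monomials in $\epsilon_1,\epsilon_2$.

By Taylor's theorem, a smooth function on a quadrant that is bounded by a multiple of a monomial is that monomial times a smooth function. The estimates above show that each divisor occurring in the cycle is $\Theta$ of a monomial that also bounds its numerator. They also show that each square root, of $\Delta$ or of a squared length, has an argument that is $\Theta$ of a squared monomial.

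Applying this observation to the operations in turn shows that $r'$ and $\theta'$ are monomials times positive smooth functions, and that $\phi'$ and $\sigma'$ are smooth. □

### 5.4 Local convergence at a hyperbolic root

Lemma 5.3 says nothing when $T$ is close to $U$. We discard the starting pairs that ever come close to this line. The argument is a simple instance of parameter exclusion, as used in one-dimensional dynamics [2, 9].

**Theorem 5.4.** *Let $n=m=2$, and let $\mathcal A$ be a compact set of admissible frames. There is $\theta_0>0$ with the following property. For $(u,v)\in\mathcal A$ and $\sigma\in[\frac12,2]$, start Algorithm 2.0 from*

$$x^1=ru,\qquad x^0=x^1+\sigma r(u-\theta v).$$

*For all $\theta\in(0,\theta_0)$ outside an exceptional set, the iterates converge to $0$ and*

$$\frac{\|x^{k+2}\|}{\|x^k\|}\to0,\qquad \liminf_{k\to\infty}\big(-\log\|x^k\|\big)^{1/k}\ge1.04^{1/3}.$$

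*The measure of the exceptional set tends to zero as $r\to0$, uniformly in $u$, $v$ and $\sigma$.*

*Proof.* Let $G$ be large, and put $\theta_0=e^{-G}$ and $G_j=1.04^jG$. Index the cycles by $j$. It suffices to let $t=T_0$ range over an arbitrary fixed interval $[G,t_1]$ and to bound the measure of the exceptional $t$. In Steps 1 to 3, $o(1)$ refers to $G\to\infty$.

**Step 1: orbits that avoid the line.** Suppose that

$$|T_j-U_j|\ge G_j \tag{5.5}$$

at each cycle. We claim that $G_j/2\le T_j\le2U_j$. This holds at $j=0$ for small $r$.

If it holds at $j$, then (5.5) gives $\epsilon_1,\epsilon_2\le e^{-G_j/2}$, so Lemma 5.3 applies. In each row of the table, both $T'$ and $2U'-T'$ are at least $G_j-O(1)$. The claim at $j+1$ follows.

The total deviation of the frames from exact quarter turns is $O(\sum_je^{-G_j/2})=o(1)$. So the frames stay in a fixed compact admissible set, and the sign of $\nu_u^TC(u)$ at cycle $j$ does not depend on $t$.

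If (5.5) holds for all $j$, then $r_j\le e^{-G_j/2}$. The error ratios tend to $0$ at aligned pairs and to $\frac12$ at cross pairs. Each cycle has at most three steps, and cross pairs are never consecutive. Both conclusions of the theorem follow for such an orbit.

**Step 2: derivatives.** Dots denote derivatives in $t$. Put

$$L=U+T,\qquad \alpha=T/L\le\tfrac23,\qquad \Lambda=|U\dot T-T\dot U|,\qquad V=\Lambda/L=L|\dot\alpha|.$$

We claim that, as long as (5.5) holds,

$$|\dot L|\le c_0V,\qquad |\dot\phi|+|\dot\sigma|\le e^{-G/4}V,\qquad \Lambda'=(|\det A|+o(1))\Lambda, \tag{5.6}$$

where $c_0$ is an absolute constant. Initially $\dot L=\dot\phi=\dot\sigma=0$ and $V=1$.

Assume the first two bounds up to the current cycle. Then $\dot U,\dot T=O(V)$ and $\dot\epsilon_i=O(e^{-G/2}V)$. So $b_1=O(1)$ and $\dot b_1=o(V)$. Since $L\ge G/2$, the formula for $\Lambda'$ follows.

In every type $L'=(1+\alpha)L+O(1)$, and in type 1 we have $\alpha\le\frac12$. Hence

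$$V'=\Big(\frac{|\det A|}{1+\alpha}+o(1)\Big)V\ge1.3\,V.$$

Because $b_2$ vanishes at $\epsilon_1=\epsilon_2=0$, we have $\dot b_2=O(e^{-G/2}V)$. This propagates the second bound.

For the first bound, the same formulas give

$$\frac{|\dot L'|}{V'}\le\frac{(1+\alpha)^2}{|\det A|}\,\frac{|\dot L|}V+1 .$$

The multiplier is at most $\frac98$, $\frac{25}{36}$ and $\frac{25}{27}$ in the three types. A multiplier above $0.93$ occurs only in type 1 with $\alpha>0.36$, and the next cycle then has type 2 or 3. A type 3 cycle is followed by one with $\alpha\le\frac15+o(1)$, whose multiplier is at most $0.73$.

Thus, apart from at most two final terms, the multipliers split into consecutive groups of length at most three, each with product at most $0.93$. This bounds $|\dot L|/V$ by an absolute constant, which we take as $c_0$ before choosing $G$. So (5.6) holds.

**Step 3: exclusion.** Put $\tau=T/U\in(0,2]$ and $W=\Lambda/U=U|\dot\tau|$. Consider an interval of surviving $t$ on which the first $j$ types are fixed. By (5.6), $\tau_j$ is strictly monotone there and $|d\log U_j/d\tau_j|=O(1)$. So $U_j$ varies on the interval by a bounded factor.

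Remove the points where $|\tau_j-1|<G_j/\inf U_j$. Their measure is $O(\sup G_j/W_j)$. At most two intervals remain. Both satisfy (5.5), and they have different types at cycle $j$. Each finite sequence of types therefore corresponds to at most one interval.

By (5.6) and the table, one cycle acts as follows.

| Type | $\tau'$, up to $o(1)$ | Upper bound on the factor multiplying $G_j/W_j$ |
|---|---|---|
| 1 | $2\tau$ | $0.525$ |
| 2 | $2/(2\tau-1)$ | $1.05\,(2\tau-1)/4$ |
| 3 | $(\tau-1)/(\tau+2)$ | $1.4$ |

Call a cycle of type 2 or 3, together with the full run of type 1 cycles that follows it, a *block*. By Step 1, the index at which a block begins determines whether its first cycle has type 2 or 3.

A type 2 cycle has $\tau'\ge\frac23-o(1)$, so at most one type 1 cycle follows it. If none follows, then $\tau\le\frac32+o(1)$. The factors of the two possible blocks thus sum to at most $0.53+0.42=0.95$.

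A type 3 cycle has $\tau'\le\frac14+o(1)$, so at least two type 1 cycles follow it. The factors of the possible blocks sum to at most $1.4\sum_{i\ge2}0.525^i<0.95$.

The factors of all possible unfinished blocks sum to at most $1.4/(1-0.525)<3$.

**Step 4: summation.** Fix $G$ and let $r\to0$. Then the first $j_0$ cycles have type 1 and cause no removal, where $j_0\to\infty$ uniformly. Every later sequence of types consists of an initial run of $i\ge j_0$ type 1 cycles, some number $l$ of blocks, and possibly an unfinished block. Since $W_0\ge1$, the total measure removed is

$$O\Big(G\sum_{i\ge j_0}0.525^i\sum_{l\ge0}0.95^l\Big),$$

which tends to zero. □

## 6 Discussion and conclusions

The practical algorithm of [7] has two safeguards. It replaces the tensor step by a linear model step if $\|d\|/\|d_N\|$ leaves an interval containing $[\frac13,3]$. It also perturbs $d_N$ if $\|F\|$ exceeds a constant times $\operatorname{cond}(J)^{-1-\epsilon}$, where $\epsilon<\frac13$.

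Neither safeguard acts on the sequences of Theorem 4.4, Corollary 5.2 or Theorem 5.4 from $x^1$ onward, when the starting points are small. The step ratio is near $1$ or $2$, or by (5.2) near the interval $[0.8,2]$. Also $\mu=O(\sqrt r)$ along these sequences, so $\|F\|=O(r^{3/2})$, while $\operatorname{cond}(J)=O(1/r)$. These three results therefore apply to the safeguarded algorithm as well.

Corollary 5.2 shows that the convergence theorem of [7] for the practical method has no general extension to $m=2$. This is so even when $H_u$ is nonsingular in every null direction. The asymptotic gain over Newton's method in that example is only from ratio $0.5$ to ratio $0.452\ldots$. In contrast, Theorem 4.4 shows that one past function value suffices for superlinear convergence on open sets of problems with arbitrarily large rank deficiency.

The results have limits. They assume exact arithmetic, and the cones of starting points may be narrow. They concern a rank one second order term. The bound $\sqrt n$ on the rank in [13] forces this choice when $n\le3$, but not for larger $n$. We have also made no attempt to optimize the R-order in Theorem 5.4.

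Two cases with $m=2$ remain open: hyperbolic roots with $n>2$, and elliptic roots far from complex squaring.

## References

[1] B. W. Bader and R. B. Schnabel, On the performance of tensor methods for solving ill-conditioned problems, *SIAM J. Sci. Comput.* 29 (2007).

[2] M. Benedicks and L. Carleson, On iterations of $1-ax^2$ on $(-1,1)$, *Ann. of Math.* 122 (1985), 1–25.

[3] A. Bouaricha and R. B. Schnabel, Tensor methods for large sparse systems of nonlinear equations, *Math. Programming* 82 (1998), 377–400.

[4] M. Dallas and S. Pollock, Newton-Anderson at singular points, arXiv:2207.12334.

[5] D. W. Decker, H. B. Keller and C. T. Kelley, Convergence rates for Newton's method at singular points, *SIAM J. Numer. Anal.* 20 (1983), 296–314.

[6] D. W. Decker and C. T. Kelley, Convergence acceleration for Newton's method at singular points, *SIAM J. Numer. Anal.* 19 (1982), 219–229.

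[7] D. Feng, P. D. Frank and R. B. Schnabel, Local convergence analysis of tensor methods for nonlinear equations, Report CU-CS-591-92, University of Colorado, 1992; *Math. Programming* 62 (1993), 427–459.

[8] A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.* 27 (1985), 537–563.

[9] M. V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps, *Comm. Math. Phys.* 81 (1981), 39–88.

[10] M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329.

[11] C. T. Kelley and R. Suresh, A new acceleration method for Newton's method at singular points, *SIAM J. Numer. Anal.* 20 (1983), 1001–1009.

[12] K. Lee, N. Li and L. Zhi, Two-step Newton's method for deflation-one singular zeros of analytic systems, arXiv:2305.10803.

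[13] R. B. Schnabel and P. D. Frank, Tensor methods for nonlinear equations, *SIAM J. Numer. Anal.* 21 (1984), 815–843.
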